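# Capacity Constrained Sinkhorn Iterations, a Discrete Spectral Gap and Vanishing Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence and localisation theorem of [Benamou and Martinet, 2020] for the Sinkhorn algorithm with a minimum capacity constraint. The original argument rests on the joint convergence theorem of [Berman, 2017], and through it on the long time theory of a parabolic Monge-Ampère equation. We use neither. A summation by parts along the lines of the grid shows that every Sinkhorn kernel has a spectral gap of order at least $\varepsilon$. The algorithm therefore forgets its initialisation, and it is enough to study it when started at the Kantorovich potential. The constraint is handled by one pointwise inequality.

**Contents.** 1. Introduction. 2. The capacity constraint as a perturbation. 3. Joint convergence in $(\varepsilon,\lambda,N)$. 4. Localisation of the non-saturated domain. 5. Conclusion.

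## 1. Introduction

Entropic regularisation and the Sinkhorn algorithm [Cuturi, 2013] become expensive at small temperature $\varepsilon$. The plan then concentrates near the graph of the optimal map, so most of its entries can be discarded [Schmitzer, 2016]. The method of [Benamou and Martinet, 2020], cited below as [BM], instead imposes a lower bound $\lambda$ on the density of the plan. The entries which saturate this bound are summed in closed form. To justify the method one shows that the constrained iterates converge, and that the non-saturated entries at one temperature locate those at the next.

### 1.1. Optimal Transport on the torus

Let $c=\frac12\operatorname{dist}^2$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The probability measures $\mu,\nu$ have positive $\mathcal C^{2,\alpha_0}$ densities, $0<\alpha_0<1$, denoted by the same letters. We use the classical regularity of the optimal map, which is also the starting point of [BM] and [Berman, 2017].

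**Theorem 1** (Regularity, [Caffarelli, 1992], [Cordero-Erausquin, 1999])**.** *There is $\varphi\in\mathcal C^4(\mathbb R^d)$ with $\nabla^2\varphi>0$ such that $f^\star=|\cdot|^2/2-\varphi$ is periodic and*
$$\nu(\nabla\varphi)\det\nabla^2\varphi=\mu .$$
*The map $x\mapsto y_x^\star=\nabla\varphi(x)$ is a diffeomorphism of $\mathbb T^d$, and its graph carries the unique optimal plan $\gamma^\star$.*

Let $\varphi^*$ be the Legendre transform, $g^\star=|\cdot|^2/2-\varphi^*$ and $D=c-f^\star\oplus g^\star$. Then $D(x,y)$ is the minimum, over the lifts of $y$, of $\varphi(x)+\varphi^*(y)-x\cdot y$. This expression is the first order Taylor remainder of $\varphi^*$ at $\nabla\varphi(x)$. Hence
$$C^{-1}c(y,y^\star_x)\le D(x,y)\le C\,c(y,y^\star_x),\tag{1.1}$$
and for $y$ close to $y_x^\star$ the minimum is attained at the lift nearest to $\nabla\varphi(x)$.

### 1.2. Sinkhorn algorithm with a minimum capacity

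The grid is $X_N=Y_N=(n^{-1}\mathbb Z/\mathbb Z)^d$, with $n=\lceil1/\varepsilon\rceil$ and $N=n^d$. The probability vectors $\mu_N,\nu_N$ are proportional to the densities at the grid points, so their entries lie between $1/(CN)$ and $C/N$. We write $\|\cdot\|$ for the sup norm, $\mathbb E$ for the uniform average on the grid, and $\|w\|_2^2=\mathbb E\,w^2$. Constants never depend on $\varepsilon$, $\lambda$ or the iteration index.

Set $K=e^{-c/\varepsilon}$ and use the rescaled potentials $u=f/\varepsilon$, $v=g/\varepsilon$. After elimination of the multiplier, the iteration [BM, (2.4)] for the constraint $\gamma\ge\lambda\,\mu_N\otimes\nu_N$, $0\le\lambda\le1$, reads
$$
\begin{aligned}
e^{-u^{m+1}}&=\langle e^{v^m}K^m,\nu_N\rangle_{Y_N},\\
e^{-v^{m+1}}&=\langle e^{u^{m+1}}K^m,\mu_N\rangle_{X_N},\\
K^{m+1}&=\max\{K,\ \lambda e^{-(u^{m+1}\oplus v^{m+1})}\},
\end{aligned}\tag{1.2}
$$
with $v^0=0$ and $K^0=K$. For $\lambda=0$ it alternates the maps
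$$Fv=-\log\langle e^vK,\nu_N\rangle_{Y_N},\qquad Gu=-\log\langle e^uK,\mu_N\rangle_{X_N}.$$
These formulae define $Fv$ and $Gu$ on the whole torus (the canonical extension).

We stop at $m_\varepsilon=\lfloor A\varepsilon^{-1}\log(1/\varepsilon)\rfloor$. The density of the *non-saturated plan* and the *vertical non-saturated domain* are
$$P_\varepsilon=e^{u^{m_\varepsilon}\oplus v^{m_\varepsilon}}K,\qquad S^x_\varepsilon=\{y\in Y_N:\ P_\varepsilon(x,y)>\lambda\}.$$

### 1.3. The convergence and localisation theorem

**Theorem 2.** *There is $A_0$ such that, for $A>A_0$ and $\beta>0$, there are constants $C,p,\rho_0$ with the following properties for small $\varepsilon$ and $0\le\lambda\le\varepsilon^{1+\beta}$.*

*(i) For some additive normalisation $t_\varepsilon\in\mathbb R$ of the optimal potential,*
$$\sup_{\mathbb T^d}|\varepsilon Fv^{m_\varepsilon}-(f^\star+t_\varepsilon)|\le C\varepsilon\log(1/\varepsilon).$$

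*(ii) The plans $P_\varepsilon\,\mu_N\otimes\nu_N$ and $\max\{P_\varepsilon,\lambda\}\,\mu_N\otimes\nu_N$ converge weakly to $\gamma^\star$ as $\varepsilon\to0$, and*
$$P_\varepsilon(x,y)\le\frac p{\varepsilon^p}\exp\Big(-\frac{c(y,y_x^\star)}{p\,\varepsilon}\Big).$$

*(iii) Take $\lambda=\varepsilon^{1+\beta}$ and radii $R_\varepsilon\sim\rho\sqrt{\varepsilon\log(1/\varepsilon)}$ with a fixed $\rho\ge\rho_0$. With $Co$ the convex hull, set*
$$A_\varepsilon^x=B(y_x^\star,R_\varepsilon),\qquad \mathbb S_\varepsilon^x=\bigcup_{y\in Co(S_\varepsilon^x)}B(y,R_\varepsilon).$$
*Fix $0<\alpha<1$ and let $\varepsilon'=\alpha\varepsilon$. For small $\varepsilon$, and points $x,x'$ of the two grids with $\operatorname{dist}(x,x')\le\sqrt\varepsilon$,*
$$S^{x'}_{\varepsilon'}\subset A^{x'}_{\varepsilon'}\subset A^x_\varepsilon\subset\mathbb S^x_\varepsilon.\tag{1.3}$$
*Moreover $\operatorname{diam}\mathbb S^x_\varepsilon\le3R_\varepsilon$, and the number of grid pairs $(x,y)$ with $y\in\mathbb S^x_\varepsilon$ is $\mathcal O(N^{3/2}(\log N)^{d/2})$.*

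For $\lambda=0$, parts (i) and (ii) are the joint convergence theorem [Berman, 2017, Corollary 1.3], quoted as Theorem 4 in [BM], with potentials understood modulo constants. For $\lambda=\varepsilon^{1+\beta}$, parts (ii) and (iii) are the conclusions of Lemma 7, Proposition 8 and Lemma 9 of [BM]. Their radius (3.14) corresponds to $\rho^2=p(p+1)$, and (ii) stays true when $p$ is increased. Their intermediate estimate (3.6) is recovered in Remark 1. Coarser grids are discussed in Remark 2.

### 1.4. Earlier work and strategy

The proof in [BM] builds auxiliary marginals from the converged constrained solution, applies Berman's theorem to them, and compares two iterations. Berman shows that the iterates follow a parabolic Monge-Ampère flow. He needs its global smooth solvability and its exponential convergence [Kim et al., 2012].

We keep two ideas from these papers. One-step errors simply add up, because the Sinkhorn map is non-expansive. A discrete Laplace expansion, as in [Berman, 2017], evaluates one step on a smooth potential (see [Pal, 2019] for a related Gaussian approximation). The flow and the auxiliary marginals are no longer needed. There are three steps.

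1. The constraint perturbs each iteration by $\mathcal O(\lambda)$ (Lemma 3).
2. After $m_\varepsilon$ iterations the initialisation is forgotten (Lemmas 4 and 5).
3. An explicit initialisation built from $g^\star$ moves by $\mathcal O(\varepsilon)$ per iteration (Lemma 6), hence by $\mathcal O(\log(1/\varepsilon))$ in total.

Step 2 is the main point. Its closest relatives are the variance inequalities which [Delalande, 2022] and [Chizat et al., 2024] obtain from Prékopa-Leindler when one marginal is continuous, and the entropy bounds between conditional laws of [Chiarini et al., 2024]. The latter give the rate $1-\kappa\varepsilon$ under a uniform Hessian bound on the potentials. We only need such an entropy bound *on average along a closed line*, and there it holds for every potential. For the link between Sinkhorn convergence, spectral gaps and contraction of divergences, see also [Srinivasan and Slotine, 2025] and [Del Moral and Jasra, 2026].

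## 2. The capacity constraint as a perturbation

The maps $F$ and $G$ reverse order and turn the addition of a constant into its subtraction. They are therefore non-expansive for $\|\cdot\|$, and so is $\Phi=G\circ F$. In particular, the sup norms of the increments of an unconstrained orbit do not increase.

Let $\bar v^m=\Phi^m0$ and $\bar u^{m+1}=F\bar v^m$. By translation invariance, $Z=\mathbb E\,K(x,\cdot)$ does not depend on $x\in X_N$. Thus $F0=-\log Z+\mathcal O(1)$ and $\Phi0=\mathcal O(1)$ on the grid. All increments of $(\bar u^m)$ and $(\bar v^m)$ are then bounded by a constant $M\ge1$.

**Lemma 3** (Comparison)**.** *There is $C_1$, depending only on $(\mu,\nu)$, such that for any grid size $n$ and any $m\ge1$ with $C_1m\lambda\le1$,*
$$\|u^m-\bar u^m\|,\ \|v^m-\bar v^m\|\le C_1m\lambda .$$

*Proof.* Suppose that
$$\|Fv^m-u^m\|,\ \|\Phi v^m-v^m\|\le M+2.\tag{2.1}$$
Inserting $K\le K^m\le K+\lambda e^{-(u^m\oplus v^m)}$ in (1.2) gives
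$$
\begin{aligned}
1&\le e^{Fv^m-u^{m+1}}\le1+\lambda e^{Fv^m-u^m},\\
1&\le e^{Gu^{m+1}-v^{m+1}}\le1+\lambda e^{Gu^{m+1}-v^m}\langle e^{u^{m+1}-u^m},\mu_N\rangle .
\end{aligned}
$$
By the first line, $\|Gu^{m+1}-\Phi v^m\|\le\|u^{m+1}-Fv^m\|\le C\lambda$. The exponents on the right of the second line are then bounded, so
$$\|u^{m+1}-Fv^m\|,\ \|v^{m+1}-\Phi v^m\|\le C_1\lambda.\tag{2.2}$$
The two iterations agree at $m=1$. As long as they are within distance $1$, (2.1) holds. By (2.2) and non-expansiveness, their distance then grows by at most $C_1\lambda$ per step. □

## 3. Joint convergence in $(\varepsilon,\lambda,N)$

### 3.1. A spectral gap for every potential

A vector $v$ on $Y_N$ defines the Markov kernel
$$q_x(y)=e^{Fv(x)+v(y)}K(x,y)\,\nu_N(y).$$
For a function $b$ on $Y_N$, let $qb(x)$ and $W_b(x)$ be its mean and variance under $q_x$. A *line* is a cycle of $n$ grid points parallel to a coordinate axis.

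**Lemma 4** (Spectral gap)**.** *For all $v$, all $b$ and every line $\ell$,*
$$\Big(\max_\ell qb-\min_\ell qb\Big)^2\le\frac2{\varepsilon n}\sum_{x\in\ell}W_b(x).\tag{3.1}$$
*Consequently $\operatorname{Var}(qb)\le\frac{d}{2\varepsilon}\,\mathbb E\,W_b$, the variance being taken for the uniform measure.*

*Proof.* Index $\ell$ by $j\in\mathbb Z/n\mathbb Z$. Write $q_j=q_{x_j}$, $c_j=c(x_j,\cdot)$ and $r_j=\log(q_{j+1}/q_j)$. The function $\frac12\operatorname{dist}(\cdot,\mathbb Z)^2$ is $\frac12$-Lipschitz and is a minimum of parabolas with second derivative $1$. Hence
$$|c_{j+1}-c_j|\le\frac1{2n},\qquad c_{j+1}-2c_j+c_{j-1}\le\frac1{n^2}.$$
The first bound gives $|r_j|\le1/(n\varepsilon)\le1$. Since $(e^r-1)^2\le2r(e^r-1)$ on $[-1,1]$,
$$\chi_j:=\sum_y\frac{(q_{j+1}-q_j)^2}{q_j}\le2\langle r_j,q_{j+1}-q_j\rangle=-\frac2\varepsilon\langle c_{j+1}-c_j,\ q_{j+1}-q_j\rangle .$$
The potential has dropped out of $r_j$ because $q_{j+1}-q_j$ has zero mass. Summation by parts around the cycle gives
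$$\sum_j\chi_j\le\frac2\varepsilon\sum_j\langle c_{j+1}-2c_j+c_{j-1},\ q_j\rangle\le\frac2{\varepsilon n}.$$
By Cauchy-Schwarz,
$$|qb(x_{j+1})-qb(x_j)|=|\langle b-qb(x_j),\,q_{j+1}-q_j\rangle|\le\sqrt{\chi_jW_b(x_j)}.$$
Summing in $j$ and using Cauchy-Schwarz again proves (3.1).

The variance of $qb$ on $\ell$ is at most a quarter of the left side of (3.1). For a product measure, the variance is at most the sum over the coordinates of the averaged one-coordinate variances [Efron and Stein, 1981]. This gives the last claim. □

The same statement holds with $x$ and $y$ exchanged.

### 3.2. Forgetting the initialisation

**Lemma 5** (Exponential convergence)**.** *There is $\kappa>0$ such that, if $\|\Phi v-v\|\le M+2$, then $\Phi^mv$ converges to a fixed point $\Phi^\infty v$ and*
$$\|\Phi^mv-\Phi^\infty v\|_2\le C\varepsilon^{-1}e^{-\kappa\varepsilon m}\,\|\Phi v-v\|,\qquad m\ge0.$$
*Two fixed points of $\Phi$ differ by a constant.*

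*Proof.* Let $v_m=\Phi^mv$ and $u_{m+1}=Fv_m$, and set
$$\mu^m=e^{u_m-u_{m+1}}\mu_N\quad(m\ge1),\qquad\nu^m=e^{v_m-v_{m+1}}\nu_N\quad(m\ge0).$$
The exponents are bounded by $M+2$. The kernel $q$ of $v_m$ sends $\mu_N$ to $\nu^m$ and $\mu^m$ to $\nu_N$. In particular these are probability vectors. We measure errors with Le Cam's divergence
$$\Delta(\xi,\xi')=\sum\frac{2(\xi-\xi')^2}{\xi+\xi'}.$$

Let $\sigma=(\mu^m+\mu_N)/2$. Its image by $q$ is $\sigma'=(\nu_N+\nu^m)/2$. Put $b=(\nu_N-\nu^m)/\sigma'$. Since $\sigma$ is comparable to the uniform measure, the law of total variance and Lemma 4 give
$$\Delta(\nu^m,\nu_N)=\operatorname{Var}_{\sigma'}(b)=\operatorname{Var}_\sigma(qb)+\langle W_b,\sigma\rangle\ge(1+\varepsilon/C)\operatorname{Var}_\sigma(qb).$$
On the other hand, by Cauchy-Schwarz,
$$\Delta(\nu^m,\nu_N)=\langle b,\nu_N-\nu^m\rangle=\langle qb,\mu^m-\mu_N\rangle\le\sqrt{\operatorname{Var}_\sigma(qb)\,\Delta(\mu^m,\mu_N)} .$$
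Therefore
$$\Delta(\nu^m,\nu_N)\le(1+\varepsilon/C)^{-1}\Delta(\mu^m,\mu_N).$$
By symmetry, the half step from $\nu^m$ to $\mu^{m+1}$ contracts in the same way. As $\Delta(\nu^m,\nu_N)$ is comparable to $\|v_{m+1}-v_m\|_2^2$, we get
$$\|v_{m+1}-v_m\|_2\le Ce^{-\kappa\varepsilon m}\|v_1-v_0\|.$$
Summing the geometric series proves the estimate.

If $v-v'$ is not constant, then $\max(\Phi v-\Phi v')<\max(v-v')$ because $K>0$. So $v$ and $v'$ cannot both be fixed. □

Set $A_0=(1+d/2)/\kappa$ and let $A>A_0$. Since $\|\cdot\|\le N^{1/2}\|\cdot\|_2$, Lemma 5 gives, for small $\varepsilon$,
$$\|\Phi^mv-\Phi^\infty v\|\le\tfrac12\qquad\text{if }\ \|\Phi v-v\|\le M+2\ \text{ and }\ m\ge m_\varepsilon-1.\tag{3.2}$$

### 3.3. An almost fixed point

**Lemma 6** (Laplace expansion)**.** *Let*
$$\hat u=\frac{f^\star}\varepsilon-\frac12\log\mu-\frac d2\log(2\pi\varepsilon),\qquad\hat v=\frac{g^\star}\varepsilon-\frac12\log\nu .$$
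*Then $F\hat v=\hat u+\mathcal O(\varepsilon)$ and $G\hat u=\hat v+\mathcal O(\varepsilon)$, uniformly on $\mathbb T^d$. In particular $\|\Phi\hat v-\hat v\|\le C\varepsilon$.*

*Proof.* Since $\nu_N(y)=n^{-d}\nu(y)(1+\mathcal O(\varepsilon))$,
$$e^{\hat u(x)-F\hat v(x)}=\frac{1+\mathcal O(\varepsilon)}{(2\pi)^{d/2}\sqrt{\mu(x)}}\ \delta^d\sum_{y\in Y_N}e^{-D(x,y)/\varepsilon}\sqrt{\nu(y)},\qquad\delta=\frac1{n\sqrt\varepsilon}\le\sqrt\varepsilon .$$
Write $y=y_x^\star+\sqrt\varepsilon z$ using the nearest lift, so that $z$ lies in a translate $\Lambda$ of $\delta\mathbb Z^d$. By (1.1), the points with $|z|>\varepsilon^{-1/8}$ contribute $\mathcal O(\varepsilon)$. For the others, Taylor's formula for $\varphi^*\in\mathcal C^4$ and $\sqrt\nu\in\mathcal C^2$ gives
$$e^{-D/\varepsilon}\sqrt{\nu(y)}=\sqrt{\nu(y_x^\star)}\ e^{-Hz\cdot z/2}\Big(1+\sqrt\varepsilon\,Q(z)+\mathcal O\big(\varepsilon(1+|z|^6)\big)\Big).$$
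Here $H=(\nabla^2\varphi(x))^{-1}$, and $Q$ is an odd polynomial of degree at most $3$ with bounded coefficients. Summing the right side over all of $\Lambda$ costs another $\mathcal O(\varepsilon)$.

By Poisson summation, $\delta^d\sum_\Lambda\psi=\int\psi+\mathcal O(\delta^2)$, uniformly in the translate and for $\psi$ in a bounded set of Schwartz functions. The odd term has zero integral, so
$$e^{\hat u(x)-F\hat v(x)}=\Big(\frac{\nu(y_x^\star)\det\nabla^2\varphi(x)}{\mu(x)}\Big)^{1/2}+\mathcal O(\varepsilon)=1+\mathcal O(\varepsilon).$$
Exchanging $(\mu,\varphi)$ and $(\nu,\varphi^*)$ gives the estimate for $G\hat u$. □

### 3.4. Proof of Theorem 2 (i) and (ii)

Let $w=\Phi^\infty\hat v-\hat v$. By Lemma 6, the orbit of $\hat v$ moves by at most $C\varepsilon$ per step. By (3.2), it is within $\frac12$ of its limit after $m_\varepsilon$ steps. Hence
$$\|w\|\le C\varepsilon m_\varepsilon+\tfrac12\le C\log(1/\varepsilon).\tag{3.3}$$

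By uniqueness, $\Phi^\infty0=\hat v+w-t$ for a constant $t$. Lemma 3 applies up to $m_\varepsilon$, because $m_\varepsilon\lambda\to0$. With (3.2) for $v=0$ and Lemma 6, it shows that
$$\|v^{m_\varepsilon}-\hat v+t\|,\quad\|u^{m_\varepsilon}-\hat u-t\|,\quad\sup_{\mathbb T^d}|Fv^{m_\varepsilon}-\hat u-t|\ \le\ \|w\|+C.$$
The third bound and (3.3) give (i). The first two give
$$\Big|\log P_\varepsilon-\log\big(\varepsilon^{-d/2}e^{-D/\varepsilon}\big)\Big|\le\|w\|+C.\tag{3.4}$$
With (1.1) and (3.3), this proves the Gaussian bound in (ii).

By Lemma 3, $P_\varepsilon\,\mu_N\otimes\nu_N$ equals the unconstrained plan up to a uniform factor $1+o(1)$. The second marginal of that plan is $\nu_N$, so every weak limit point has second marginal $\nu$. By the Gaussian bound, it is carried by the graph of the bijection $x\mapsto y_x^\star$. It is therefore $\gamma^\star$. Replacing $P_\varepsilon$ by $\max\{P_\varepsilon,\lambda\}$ adds a mass of at most $\lambda$. □

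**Remark 1** (The auxiliary marginals of [BM])**.** In the setting of Theorem 2, the bound of Lemma 3 holds for all $m$. Indeed, let $m>m_\varepsilon$ and suppose that (2.1) holds at all earlier steps. By (2.2), $(u^m,v^m)$ is within $C_1m_\varepsilon\lambda\le1$ of the unconstrained orbit restarted from $v^{m-m_\varepsilon}$. By (3.2), the next increments of that orbit are at most $1\le M$. So (2.1) holds at step $m$.

The marginals $\mu_N^0,\nu_N^0$ of the converged non-saturated plan satisfy $(1-\lambda)\mu_N\le\mu_N^0\le\mu_N$, and likewise for $\nu_N^0$. Using them in $F$ and $G$ changes each half step by at most $-\log(1-\lambda)\le2\lambda$. The resulting iterates thus stay within $(C_1+4)m\lambda$ of $(u^m,v^m)$. This is [BM, (3.6)], and their (3.7) is its exponential.

## 4. Localisation of the non-saturated domain

### 4.1. Proof of Theorem 2 (iii)

By the Gaussian bound, $P_\varepsilon(x,y)>\varepsilon^{1+\beta}$ forces $c(y,y_x^\star)\le C\varepsilon\log(1/\varepsilon)$. By (2.1),
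$$\langle P_\varepsilon(x,\cdot),\nu_N\rangle=e^{u^{m_\varepsilon}(x)-Fv^{m_\varepsilon}(x)}\ge e^{-M-2}>\lambda .$$
So, if $\rho_0$ is large enough, $\emptyset\ne S_\varepsilon^x\subset B(y_x^\star,R_\varepsilon/2)$. The convex hull is taken in this small ball, and we obtain
$$S_\varepsilon^x\subset B(y_x^\star,R_\varepsilon/2)\subset\mathbb S_\varepsilon^x\subset B(y_x^\star,3R_\varepsilon/2).\tag{4.1}$$
This gives the first inclusion of (1.3) and the bound on the diameter. It also bounds the number of pairs by $CN(nR_\varepsilon)^d=\mathcal O(N^{3/2}(\log N)^{d/2})$.

Next, $R_{\varepsilon'}/R_\varepsilon\to\sqrt\alpha<1$, while $\operatorname{dist}(y^\star_x,y^\star_{x'})\le C\sqrt\varepsilon=o(R_\varepsilon)$. Hence $A^{x'}_{\varepsilon'}\subset A^x_\varepsilon$, and the same holds for the balls of half radius. With (4.1), this already gives
$$S^{x'}_{\varepsilon'}\subset\mathbb S^x_\varepsilon,$$
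which is the inclusion used by the continuation method.

The remaining link $A_\varepsilon^x\subset\mathbb S_\varepsilon^x$ amounts to $y_x^\star\in Co(S_\varepsilon^x)$, a point which is not addressed in [BM]. Lemma 7 below shows that $\|w\|\le C$. By (3.4) and (1.1), we then have $P_\varepsilon(x,y)\ge\varepsilon^{-d/2}/C>\lambda$ at the corners $y$ of a grid cell containing $y_x^\star$. These corners belong to $S_\varepsilon^x$, which completes the proof. □

### 4.2. A complement: removing the logarithm

The next lemma serves only for that last link. Its proof is the level set method of De Giorgi and [Stampacchia, 1965].

**Lemma 7** (Uniform bound)**.** *The function $w=\Phi^\infty\hat v-\hat v$ satisfies $\|w\|\le C$.*

*Proof.* Lemma 5 with $m=0$ and Lemma 6 give $\|w\|_2\le C$. Let $q$ be the kernel of $\hat v$ and $\pi(x,y)=\mu_N(x)q_x(y)$. The second marginal of $\pi$ is $\hat\nu=e^{\hat v-\Phi\hat v}\nu_N=(1+\mathcal O(\varepsilon))\nu_N$. Put $a=F\hat v-F(\hat v+w)$ and $s=w(y)-a(x)$. Then $e^s\pi$ has marginals $\mu_N$ and $\nu_N$.

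For $t\ge0$ and $0<\tau\le1$, define
$$V(t)=\nu_N(w>t),\qquad\eta(r)=\min\{1,(r-t)_+/\tau\},\qquad b=\eta(w).$$
The difference $\zeta=b(y)-\eta(a(x))$ satisfies $\zeta s\ge0$ and $|\zeta|\le\min\{1,|s|\}/\tau\le2|e^s-1|/\tau$. Therefore
$$\langle W_b,\mu_N\rangle\le\langle\zeta^2,\pi\rangle\le\frac2\tau\langle(e^s-1)\zeta,\pi\rangle=\frac2\tau\langle b,\nu_N-\hat\nu\rangle\le\frac{C\varepsilon}\tau V(t).\tag{4.2}$$

Let $E=\{qb\ge\frac12\}$. On a line meeting $E$, either the mean or the oscillation of $qb$ is at least $\frac14$. Since $\mathbb E\,qb\le CV(t)$, Markov's inequality with (3.1) and (4.2) bounds the proportion of such lines, in each direction, by some $\theta\le\min\{1,CV(t)/\tau\}$. The inequality of [Loomis and Whitney, 1949] bounds $|E|^{d-1}$ by the product of the cardinalities of the $d$ projections of $E$ along the axes. It gives $|E|/N\le\theta^{1+1/d}$. For $d=1$ this bound is immediate, as there is a single line.

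If $w(y)>t+\tau$ and $x\notin E$, then $b(y)-qb(x)\ge\frac12$. Hence
$$V(t+\tau)\le C\mu_N(E)+C\langle W_b,\mu_N\rangle\le C_2\,\tau^{-2}\,V(t)^{1+1/d}.$$
In the last step we used that either $V(t)=0$ or $\varepsilon\le CV(t)^{1/d}$.

Since $\|w\|_2\le C$, there is a constant $t_0$ with $V(t_0)\le(4^dC_2)^{-d}$. With $t_{j+1}=t_j+2^{-j}$, induction gives $V(t_j)\le4^{-dj}V(t_0)$. Thus $w\le t_0+2$. For the lower bound, use $\eta(-w)$ and $\eta(-a)$, which only reverses the sign of $\zeta s$. □

**Remark 2** (Coarser grids)**.** [BM] also consider $N$ of order $\varepsilon^{-d/2}$, by appeal to a refinement of Berman's theorem for $\mathcal C^\infty$ data. We do not reprove that refinement. Lemma 3, however, holds on every grid. Whenever the unconstrained iterate satisfies the Gaussian bound, so does the constrained one. Then (4.1) and $S^{x'}_{\varepsilon'}\subset\mathbb S^x_\varepsilon$ follow as above, and the count becomes $\mathcal O(N(\log N)^{d/2})$.

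Some quantitative condition on the mesh is unavoidable in (i). For uniform marginals and $\lambda=0$ one has $v^m=0$ and $\varepsilon F0=\min_{y\in Y_N}c(\cdot,y)+\mathcal O(\varepsilon\log N)$. So (i) fails when $n^{-2}\gg\varepsilon\log(1/\varepsilon)$.

## 5. Conclusion

Given the regularity of the optimal map, convergence and localisation follow from a pointwise bound on the constrained kernel, a summation by parts and one Laplace expansion. No evolution equation, auxiliary transport problem or log-concavity property is needed. As a by-product, Lemma 7 improves the rate in Theorem 2 (i) to $\mathcal O(\varepsilon)$, and shows that $P_\varepsilon$ is within constant factors of $\varepsilon^{-d/2}e^{-D/\varepsilon}$.

As in [BM], the theorem concerns the iteration (1.2) with $\beta>0$. It does not cover the choice $\beta=0$ or the early stopping rule of their experiments. Berman's method also describes the transient dynamics, and with it the limit of the normalisation $t_\varepsilon$, which ours does not. This constant has no effect on the plans or the domains.
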